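# Interacting Epidemics on Graphs – Global Convergence with Coinfection and Any Number of Viruses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mutually exclusive SIS viruses on overlaid undirected graphs obey a trichotomy: both die out, one survives, or both coexist. We extend this classification to viruses that can share a host, and to any number of them. For the mean-field model on connected undirected graphs, we prove in two settings that there is exactly one uninvadable equilibrium, that it is stable, and that it attracts every trajectory in which all viruses are initially present. In the first setting there are two viruses, and at node $i$ each multiplies the susceptibility to the other by a factor $\epsilon_i\in[0,2]$; one known degenerate case of full exclusion is left out. In the second there are any number of viruses, with node-independent interactions of any sign whose relative strengths have row and column sums at most $1/2$. In both settings, a virus survives if and only if it can invade the equilibrium reached by the others. The constant $2$ is optimal, and the constant $1/2$ is optimal up to a factor of two.

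## I. Introduction and overview

The *Susceptible-Infected-Susceptible* (SIS) model describes a contagion from which hosts recover without immunity. On a connected graph it obeys a dichotomy [3]: below a spectral threshold the virus disappears, and above it the system converges to a unique endemic state. For two viruses on two undirected graphs over the same nodes, Doshi, Mallick and Eun [1] stated the corresponding *trichotomy*. Two invasion numbers decide whether trajectories converge to the virus-free state, to a single-virus state, or to a set of coexistence states.

That model has only two viruses, and a host carrying one is completely protected from the other. Yet strains often give only partial cross-immunity, some infections facilitate others, and a user can adopt several products at once. We ask whether invasion numbers still determine the global dynamics in these situations.

***Status Quo.*** The trichotomy of [1] builds on the local analysis in [4], and is treated for non-linear rates in [2]. Ye, Anderson and Liu [5] proved almost-everywhere convergence for generic parameters on directed graphs, where several stable equilibria can occur [5], [6]. All these works assume two mutually exclusive viruses and, apart from [4], rely on monotone dynamical systems.

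Less is known when coinfection is allowed. Beutel et al. [7] introduced a two-virus model with an interaction factor $\epsilon$, and located its coexistence threshold on the complete graph. Chen, Ghanbarnejad and Brockmann [8] found that the symmetric well-mixed model becomes bistable for $\epsilon>2$. Pan et al. [9] obtained approximate phase diagrams on networks. The closest rigorous work is by Gracy et al. [10], who allow directed graphs. They give conditions for extinction, conditions for local stability of single-virus states, and restrictions on coexistence states. They also report that the system is not monotone, so that the tools for the exclusive model do not carry over. We know of no global classification with coinfection on general graphs, for two viruses or for more.

***Our Contributions.*** We give such a classification on arbitrary connected undirected graphs, for arbitrary infection and recovery rates of each virus.

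- For two viruses with a mutual interaction factor $\epsilon_i\in[0,2]$, the trichotomy holds, and in each case the limit is a single point. The viruses may compete at some nodes and cooperate at others. The model of [1] is the endpoint $\epsilon_i\equiv0$, where one degenerate case must be excluded.
- For any number of viruses, the same convergence result holds if the interactions are node-independent and their relative strengths have row and column sums at most $1/2$. No symmetry or sign pattern is required of them, and they need not be pairwise.
- The constant $2$ cannot be increased, and $1/2$ cannot be replaced by any number above $1$. With three mutually exclusive viruses the conclusion fails, even on undirected weighted graphs.

Several ideas in the proof come from elsewhere. Enclosing a chain between a lower and an upper process is the bounding-chain method [11], [12]. Passing to upper and lower limits is the small-gain argument of [13]. Cubic test functions were used by He and Ni [14] for two-species Lotka–Volterra competition with diffusion, and in [15] for patch models; see [16] for more species. Our work lies in a cubic inequality for SIS infection pressures (Lemma B.1), and in matching estimates at a single node which hold however large the pressures are (Lemmas C.1 and C.2).

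***Structure of the paper.*** Section II introduces the models, and Section III constructs monotone bounds on their trajectories. Section IV states the main results. Section V shows the limits of the assumptions, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Basic Notations

The node set is $\mathcal N=\{1,\dots,N\}$. For vectors, $\mathbf x\le\mathbf y$ means $x_i\le y_i$ for all $i$, and $\mathbf x\ll\mathbf y$ means $x_i<y_i$ for all $i$. We write $\lambda(\mathbf M)$ for the spectral radius of a non-negative matrix. A *graph* is a non-zero, symmetric, non-negative, irreducible $N\times N$ matrix, so weights and loops are allowed. For a set $I$ we abbreviate $I\cup\{k\}$ by $I+k$ and $I\setminus\{k\}$ by $I-k$. We use the convention $0^0=1$.

### B. The Bi-Virus Model

Given graphs $\mathbf A,\mathbf B$ and positive rates $\beta_k,\delta_k$, the model of [1] is

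$$
\begin{aligned}
\dot{\mathbf x}&=\beta_1\operatorname{diag}(\mathbf 1-\mathbf x-\mathbf y)\mathbf A\mathbf x-\delta_1\mathbf x,\\
\dot{\mathbf y}&=\beta_2\operatorname{diag}(\mathbf 1-\mathbf x-\mathbf y)\mathbf B\mathbf y-\delta_2\mathbf y .
\end{aligned}\tag{1}
$$

Let $\tau_k=\beta_k/\delta_k$. By [3], Virus 1 alone converges from every non-zero state to an equilibrium $\mathbf x^*$, which is $\mathbf 0$ if $\tau_1\lambda(\mathbf A)\le1$ and is the unique strictly positive equilibrium otherwise. Define $\mathbf y^*$ in the same way for Virus 2.

### C. The Coinfection Model

Let $\mathcal M=\{1,\dots,m\}$ be the set of viruses. Virus $k$ has a graph $\mathbf A_k$, positive rates $\beta_k,\delta_k$, and strength $\tau_k=\beta_k/\delta_k$. Node $i$ carries exactly the set $I\subseteq\mathcal M$ with probability $p_i(I)$. The *prevalence* and the *pressure* of virus $k$ are

$$
x_{ki}=\sum_{I\ni k}p_i(I),\qquad \boldsymbol\alpha_k=\tau_k\mathbf A_k\mathbf x_k .
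$$

A node $i$ carrying $I\not\ni k$ acquires $k$ at rate $\delta_k\alpha_{ki}\chi_{ki}(I)$. Here $\chi_{ki}(I)\ge0$ is its relative susceptibility, with $\chi_{ki}(\emptyset)=1$. A node carrying $k$ loses it at rate $\delta_k$. Thus

$$
\begin{aligned}
\dot p_i(I)&=\sum_{k\in I}F_{ki}(I-k)-\sum_{k\notin I}F_{ki}(I),\\
F_{ki}(I)&=\delta_k\big[\alpha_{ki}\chi_{ki}(I)p_i(I)-p_i(I+k)\big].
\end{aligned}\tag{2}
$$

The state space is a product of $N$ probability simplices. Along a trajectory, $p_i(t)$ is the law of a Markov chain $I(t)$ driven by the pressures at node $i$. We call it the *node chain*.

Summing (2) over the sets containing $k$ gives

$$
\dot{\mathbf x}_k=\delta_k\big[\operatorname{diag}(\boldsymbol\sigma_k)\tau_k\mathbf A_k\mathbf x_k-\mathbf x_k\big],
\qquad \sigma_{ki}=\sum_{I\not\ni k}\chi_{ki}(I)p_i(I).\tag{3}
$$

For $t>0$ we have $p_i(\emptyset)>0$, and so $\boldsymbol\sigma_k\gg\mathbf 0$. Call virus $k$ *present* if $\mathbf x_k\ne\mathbf 0$. By (3) and irreducibility, a virus that is initially present has $\mathbf x_k(t)\gg\mathbf 0$ for all $t>0$. An absent virus stays absent.

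The *invasion number* of virus $k$ at a state $p$ is

$$
R_k(p)=\tau_k\lambda\big(\operatorname{diag}(\boldsymbol\sigma_k)\mathbf A_k\big).
$$

At an equilibrium, every virus that is present has $R_k=1$. The equilibrium is *uninvadable* if $R_k\le1$ for all $k$.

We work under one of two hypotheses.

**(H1) Two viruses.** We have $m=2$ and $\chi_{1i}(\{2\})=\chi_{2i}(\{1\})=\epsilon_i\in[0,2]$ for every $i$. We exclude the case in which all $\epsilon_i$ vanish and $\mathbf x^*=\mathbf y^*\ne\mathbf 0$.

Here $\mathbf A=\mathbf A_1$ and $\mathbf B=\mathbf A_2$. If $\epsilon_i\equiv0$, then (2) restricted to $p_i(\{1,2\})=0$ is (1). The excluded case has the segment of equilibria $(c\mathbf x^*,(1-c)\mathbf x^*)$, $0\le c\le1$; see [5].

**(H2) Any number of viruses.** The functions $\chi_{ki}=\chi_k$ are positive and independent of $i$. The matrix given by $\eta_{kk}=0$ and

$$
\eta_{kl}=\frac{\max_{I\not\ni k,l}|\chi_k(I+l)-\chi_k(I)|}{\min_{I\not\ni k}\chi_k(I)}\qquad(l\ne k)
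$$

has all row sums and all column sums at most $1/2$.

*Remark II.1.* Suppose $\chi_k(I)=\prod_{l\in I}\epsilon_{kl}$, and that the matrix $(|\ln\epsilon_{kl}|)_{k\ne l}$ has row and column sums at most $1/3$. Then $\eta_{kl}\le e^{1/3}|\ln\epsilon_{kl}|$, and (H2) holds because $e^{1/3}/3<1/2$. For $m=2$, (H2) allows any two factors $\epsilon_{12},\epsilon_{21}\in[2/3,3/2]$, including one virus helping the other while being hindered by it.

## III. Monotone bounds for epidemic models

We do not assume that (2) preserves an order. Instead, we enclose each node chain between two processes with constant rates. This section uses neither (H1) nor (H2).

### A. The Bounding Chain

Fix a node and drop its index. A *box* $[b,a]$ is given by numbers $0\le b_k\le a_k$, $k\in\mathcal M$. For $L\subseteq H\subseteq\mathcal M$, put

$$
\chi_k^-(L,H)=\min_{L\subseteq I\subseteq H}\chi_k(I-k),\qquad
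\chi_k^+(L,H)=\max_{L\subseteq I\subseteq H}\chi_k(I-k).
$$

Give each virus $k$ two Poisson processes, all independent. *Recovery marks* arrive at rate $\delta_k$. *Infection marks* $(t,u)$, with $u>0$, have intensity $\delta_k\,dt\,du$. The *bounding chain* $(L,H)$ evolves as follows.

- A recovery mark of $k$ removes $k$ from both $L$ and $H$.
- An infection mark of $k$ adds $k$ to $L$ if $u\le b_k\chi_k^-$, and adds $k$ to $H$ if $u\le a_k\chi_k^+$.

The inclusion $L\subseteq H$ is preserved. The state $(\emptyset,\emptyset)$ can be reached from every state, so there is a unique stationary law, and it charges this state. Under this law define the positive numbers

$$
\sigma_k^-=\mathbb E[\mathbb 1_{k\notin L}\,\chi_k^-],\qquad
\sigma_k^+=\mathbb E[\mathbb 1_{k\notin H}\,\chi_k^+].
$$

Balancing the entries and exits of $k$ gives

$$
\mathbb P(k\in L)=b_k\sigma_k^-,\qquad \mathbb P(k\in H)=a_k\sigma_k^+ .\tag{4}
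$$

Now let $(L_t,H_t)$ be the chain started from $(\emptyset,\mathcal M)$. The same balance at finite times gives $\mathbb P(k\in L_T)=b_k\rho_k^T$, where

$$
\rho_k^T=\int_0^T\delta_ke^{-\delta_k(T-t)}\,\mathbb E\big[\mathbb 1_{k\notin L_t}\chi_k^-(L_t,H_t)\big]\,dt .
$$

For fixed $T$, both $\rho_k^T$ and the law of $(L_T,H_T)$ depend continuously on the box. For a fixed box, $\rho_k^T\to\sigma_k^-$ and $\mathbb P(k\in H_T)\to a_k\sigma_k^+$ as $T\to\infty$.

**Proposition III.1.** *Suppose the pressures at a node lie in $[b,a]$ throughout $[t-T,t]$. Then the node chain can be coupled with the bounding chain so that $L_T\subseteq I(t)\subseteq H_T$. In particular,*

$$
b_k\rho_k^T\le x_k(t)\le\mathbb P(k\in H_T).\tag{5}
$$

*Any two node chains whose pressures satisfy this assumption have laws at time $t$ within total variation distance $\mathbb P(L_T\ne H_T)$.*

*Proof.* Start the bounding chain at time $t-T$. Drive the node chain by the same marks, adding $k$ when $u\le\alpha_k\chi_k(I-k)$. While $L\subseteq I\subseteq H$, we have $b_k\chi_k^-\le\alpha_k\chi_k(I-k)\le a_k\chi_k^+$. Hence every mark preserves both inclusions. Two node chains driven in this way agree on the event $L_T=H_T$. ∎

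### B. Envelopes of Trajectories

Call a trajectory *admissible* if all viruses are initially present, or if it rests at an uninvadable equilibrium. Take two admissible trajectories, possibly equal. Let $x_{ki}^+$ be the larger of their two values of $\limsup_{t\to\infty}x_{ki}(t)$, and let $x_{ki}^-$ be the smaller of their two values of $\liminf_{t\to\infty}x_{ki}(t)$. Put

$$
\mathbf a_k=\tau_k\mathbf A_k\mathbf x_k^+,\qquad \mathbf b_k=\tau_k\mathbf A_k\mathbf x_k^- .
$$

This defines a box at every node, and hence vectors $\boldsymbol\sigma_k^\pm\gg\mathbf 0$.

**Proposition III.2.** *For every virus $k$:*

*(i) $\mathbf x_k^+\le\operatorname{diag}(\boldsymbol\sigma_k^+)\mathbf a_k$ and $\mathbf x_k^-\ge\operatorname{diag}(\boldsymbol\sigma_k^-)\mathbf b_k$;*

*(ii) if $\mathbf x_k^-=\mathbf 0$, then $\tau_k\lambda(\operatorname{diag}(\boldsymbol\sigma_k^-)\mathbf A_k)\le1$.*

The proof is in Appendix D.

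## IV. Convergence and Coexistence properties of the Coinfection model

**Theorem IV.1 (Global convergence).** *Assume (H1) or (H2). Then (2) has exactly one uninvadable equilibrium $\hat p$. It is Lyapunov stable, and every trajectory in which all viruses are initially present converges to it.*

*Sketch of the proof.* Let $\xi_{ki}=a_{ki}-b_{ki}$ be the widths of the boxes in Section III-B. We introduce weights $\kappa_{ki}>0$, and numbers $h_{ki}\ge0$ that bound the effect of the other viruses on virus $k$. Consider the array $\kappa_{ki}(\xi_{ki}^3-h_{ki}^3)$. Its sum over the nodes, for a fixed virus, is non-positive because the graph is undirected. Its sum over the viruses, for a fixed node, is non-negative by (H1) or (H2). Both sums therefore vanish, and the equality cases force $\xi=0$. Details are in Appendices B–D.

Removing viruses preserves (H2), and a single virus always satisfies (H2). Theorem IV.1 therefore applies to every subsystem. Let $\hat p^{(-k)}$ be the uninvadable equilibrium of the system without virus $k$, viewed as a state of (2).

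**Theorem IV.2 (Which viruses survive).** *Assume (H1) or (H2). Virus $k$ is present at $\hat p$ if and only if $R_k(\hat p^{(-k)})>1$. Moreover, every trajectory of (2) converges, and for each set of viruses there is at most one equilibrium at which exactly those viruses are present.*

For two viruses the criterion is explicit. Put

$$
\begin{aligned}
R_1^*&=\tau_1\lambda\big(\operatorname{diag}(1-(1-\epsilon_i)y_i^*)\,\mathbf A\big),\\
R_2^*&=\tau_2\lambda\big(\operatorname{diag}(1-(1-\epsilon_i)x_i^*)\,\mathbf B\big).
\end{aligned}
$$

**Corollary IV.3 (Trichotomy with coinfection).** *Assume (H1), and let both viruses be initially present.*

*(i) If $R_1^*\le1$ and $R_2^*\le1$, both viruses die out. This happens exactly when $\tau_1\lambda(\mathbf A)\le1$ and $\tau_2\lambda(\mathbf B)\le1$.*

*(ii) If $R_1^*>1\ge R_2^*$, the prevalences converge to $(\mathbf x^*,\mathbf 0)$. If $R_2^*>1\ge R_1^*$, they converge to $(\mathbf 0,\mathbf y^*)$.*

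*(iii) If $R_1^*>1$ and $R_2^*>1$, there is exactly one coexistence equilibrium, and the trajectory converges to it.*

***Comparison to existing literature.*** At $\epsilon_i\equiv0$, Corollary IV.3 is the trichotomy of [1], with its set of coexistence states reduced to a point. In particular, the several end points observed numerically in [1, Sec. V] cannot be distinct equilibria. Our proof uses no result of [1].

The corollary carries this trichotomy through partial immunity ($0<\epsilon_i<1$) and into cooperation ($1<\epsilon_i\le2$). On undirected graphs with a mutual factor, it replaces the local and one-sided conditions of [10] by global conditions that are necessary and sufficient. It also shows that no undirected graph can produce bistability at or below the well-mixed threshold $2$ of [8].

Under (H2), Theorems IV.1 and IV.2 extend the classification to $m$ viruses. They exclude sustained oscillations and multistability, even when the viruses suppress each other cyclically. Some assumption on the graphs is needed for Theorem IV.1, since (1) can be bistable on directed graphs [5].

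## V. Examples

We now show that the bounds on the interactions cannot be dropped. The first example adapts the well-mixed calculation of [8] to an arbitrary graph.

**Proposition V.1.** *Let $m=2$, let $\mathbf A_1=\mathbf A_2=\mathbf A$ be any graph, and let $\epsilon_i\equiv\epsilon>2$. For some $\tau_1=\tau_2<1/\lambda(\mathbf A)$, both the virus-free state and a coexistence state are uninvadable equilibria.*

*Proof.* Under equal constant pressures $u$, the node chain has stationary law proportional to $(1,u,u,\epsilon u^2)$. Each prevalence then equals

$$
X(u)=\frac{u(1+\epsilon u)}{1+2u+\epsilon u^2}.
$$

This function is increasing and less than $1$, and $X(u)>u$ for $0<u<1-2/\epsilon$. Take a Perron vector $\mathbf w$ of $\mathbf A$ with entries in that interval. For $\tau$ slightly below $1/\lambda(\mathbf A)$ we have $X(\tau\mathbf A\mathbf w)\ge\mathbf w$, with $X$ applied entrywise. Iterating $\mathbf x\mapsto X(\tau\mathbf A\mathbf x)$ from $\mathbf w$ gives an increasing bounded sequence. Its limit yields a coexistence equilibrium. The virus-free state is uninvadable because $\tau\lambda(\mathbf A)<1$. ∎

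So the constant $2$ in (H1) is optimal. In this example $\eta_{12}=\eta_{21}=\epsilon-1$, which can be arbitrarily close to $1$. Adding non-interacting viruses shows that, for every $m\ge2$, the constant in (H2) cannot exceed $1$.

A bound is needed for purely competing viruses as well.

**Proposition V.2.** *Let $m\ge3$, $n=\lfloor m/3\rfloor$, and $\chi_k(I)=\epsilon^{|I|}$ with $0\le\epsilon<1$. If $n(1-\epsilon)\ge250\,\epsilon$, there are weighted graphs on three nodes and strengths $\tau_k$ for which (2) has two uninvadable equilibria.*

*Proof.* Form three groups of $n$ viruses. Any remaining virus is kept absent and given a strength so small that it cannot invade. Viruses in group $g$ use the graph $\mathbf w_g\mathbf w_g^T$, where

$$
\mathbf w_1=(22,35,22)^T,\quad \mathbf w_2=(20,18,1)^T,\quad \mathbf w_3=(1,18,20)^T .
$$

Note that $\mathbf w_1-\mathbf w_2-\mathbf w_3=(1,-1,1)^T$.

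Under constant pressures $u$, detailed balance shows that the stationary law of a node is proportional to $\epsilon^{|I|(|I|-1)/2}\prod_{k\in I}u_k$. Hence

$$
\sigma_k=1-\epsilon u_k-(1-\epsilon)\sum_lu_l+O(|u|^2).
$$

For small $c>0$, define two states from these stationary laws. In $p$, each virus of group 1 has pressure $c\mathbf w_1$, and all others have pressure zero. In $p'$, each virus of group $g\in\{2,3\}$ has pressure $c\mathbf w_g$, and all others have pressure zero.

For $k$ in group $g$ let $Q_g=\sum_iw_{gi}^2\sigma_{ki}$, so that $R_k=\tau_kQ_g$. Either state is an equilibrium provided $\tau_kQ_g=1$ for the viruses present in it. The expansion above gives

$$
\begin{aligned}
Q_1(p')-Q_1(p)&=c\,[\,64171\,\epsilon-257\,n(1-\epsilon)\,]+O(c^2),\\
Q_g(p)-Q_g(p')&=c\,[\,13833\,\epsilon-77\,n(1-\epsilon)\,]+O(c^2),\quad g=2,3 .
\end{aligned}
$$

Both brackets are negative. Choose $\tau_k=1/Q_1(p)$ in group 1, and $\tau_k=1/Q_g(p')$ in groups $g=2,3$. Then $p$ and $p'$ are uninvadable equilibria. ∎

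Taking $m=3$ and $\epsilon=0$ shows that Theorem IV.1 fails for three exclusive viruses. By Remark II.1, it holds whenever $(m-1)|\ln\epsilon|\le1/3$. Thus, for uniform competition among $m$ viruses, the range of $1-\epsilon$ in which the theorem holds on all graphs has exact order $1/m$.

## VI. Concluding Remarks

Under (H1) or (H2), invasion numbers determine the global behavior of the mean-field coinfection model on undirected graphs. The proof separates an inequality along each graph from an inequality within each node. This is why the bounds on the interactions depend neither on the size of the network nor on its degrees.

We have not determined the best constant in (H2), which lies between $1/2$ and $1$. We also leave open the case of two unequal factors that do not both lie in $[2/3,3/2]$, and we give no rate of convergence.

## Appendix A. Results from Matrix Theory and Markov Chains

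We use the following standard facts.

**Perron–Frobenius.** Let $\mathbf M$ be non-zero, non-negative and irreducible. Then $\lambda(\mathbf M)$ is a simple eigenvalue with a strictly positive eigenvector, and every non-negative eigenvector is a multiple of this one. The spectral radius is non-decreasing in the entries. If $\mathbf x\ge\mathbf 0$ and $\mathbf x\ge\mathbf M\mathbf x$, then $\mathbf x=\mathbf 0$ or $\mathbf x\gg\mathbf 0$. If $\mathbf M$ is symmetric, its Euclidean operator norm is $\lambda(\mathbf M)$.

**Ergodicity.** Suppose a finite continuous-time Markov chain has a state that can be reached from every state. Then it has a unique stationary law, which charges that state and is the limit from every initial law. Under this law, the drift of every function has mean zero.

## Appendix B. A Cubic Inequality on Undirected Graphs

**Lemma B.1.** *Let $\mathbf A$ be a graph and $\mathbf 0\le\mathbf x^-\le\mathbf x^+$. Put $\mathbf a=\mathbf A\mathbf x^+$, $\mathbf b=\mathbf A\mathbf x^-$ and $\boldsymbol\xi=\mathbf a-\mathbf b$. Let $\boldsymbol\sigma^\pm\gg\mathbf 0$ satisfy*

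$$
x_i^+\le\sigma_i^+a_i,\qquad x_i^-\ge\sigma_i^-b_i\qquad(i\in\mathcal N).
$$

*If $\mathbf x^-=\mathbf 0$, assume also that $\lambda(\operatorname{diag}(\boldsymbol\sigma^-)\mathbf A)\le1$. Suppose $\kappa_i>0$ and $h_i\ge0$ satisfy*

$$
\kappa_ia_i\le\sigma_i^-,\qquad \sigma_i^--\sigma_i^+\ge\kappa_i(\xi_i-h_i).\tag{6}
$$

*Then*

$$
\sum_i\kappa_i(\xi_i^3-h_i^3)\le0.\tag{7}
$$

*If equality holds, then $\mathbf h=\boldsymbol\xi$. In that case either $\mathbf x^+=\mathbf x^-$, or*

$$
\boldsymbol\xi\gg\mathbf 0,\qquad\boldsymbol\sigma^+=\boldsymbol\sigma^-,\qquad \mathbf x^\pm=\operatorname{diag}(\boldsymbol\sigma^\pm)\mathbf A\mathbf x^\pm.\tag{8}
$$

*Proof.* Let $\mathbf d=\mathbf x^+-\mathbf x^-$ and $v_i=d_i/\sigma_i^-$. The functions

$$
G_i(t)=\int_0^t\frac{s^2}{b_i+s}\,ds\qquad(t\ge0)
$$

are convex and strictly increasing, and $G_i(0)=0$. We first show that

$$
\sum_i\sigma_i^-\big[G_i(\xi_i)-G_i(v_i)\big]\le0.\tag{9}
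$$

By Appendix A, either $\mathbf x^-=\mathbf 0$ or $\mathbf x^-\gg\mathbf 0$.

Suppose $\mathbf x^-=\mathbf 0$. Then $G_i(t)=t^2/2$. With $\mathbf S=\operatorname{diag}(\boldsymbol\sigma^-)$, inequality (9) reads $\|\mathbf S^{1/2}\mathbf A\mathbf d\|\le\|\mathbf S^{-1/2}\mathbf d\|$. This holds because the symmetric matrix $\mathbf S^{1/2}\mathbf A\mathbf S^{1/2}$ has norm $\lambda(\mathbf S\mathbf A)\le1$.

Suppose $\mathbf x^-\gg\mathbf 0$. The function $\Phi(r)=\int_1^r(s-1)^2s^{-1}\,ds$ is convex on $[1,\infty)$, and $G_i(t)=b_i^2\Phi(1+t/b_i)$. The ratio $a_i/b_i$ is the average of the ratios $x_j^+/x_j^-$ with weights $A_{ij}x_j^-/b_i$. Jensen's inequality and the symmetry of $\mathbf A$ give

$$
\sum_ix_i^-b_i\,\Phi\Big(\frac{a_i}{b_i}\Big)\le\sum_{i,j}x_i^-A_{ij}x_j^-\,\Phi\Big(\frac{x_j^+}{x_j^-}\Big)=\sum_jx_j^-b_j\,\Phi\Big(\frac{x_j^+}{x_j^-}\Big).
$$

With $\gamma_i=x_i^-/b_i$, this says that $\sum_i\gamma_iG_i(\xi_i)\le\sum_i\gamma_iG_i(d_i/\gamma_i)$. Now $\gamma_i\ge\sigma_i^-$, and $\gamma\mapsto\gamma G_i(d_i/\gamma)$ is non-increasing by convexity. This proves (9).

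Next fix a node and drop its index. Put $\theta=\kappa a/\sigma^-\in[0,1]$. By the hypotheses,

$$
v\le\frac{a\sigma^+-b\sigma^-}{\sigma^-}=\xi-\frac{a(\sigma^--\sigma^+)}{\sigma^-}\le(1-\theta)\xi+\theta h.\tag{10}
$$

Since $G$ is increasing and convex,

$$
\sigma^-[G(\xi)-G(v)]\ \ge\ \kappa a\,[G(\xi)-G(h)]=\kappa\int_h^\xi\frac{a}{b+s}\,s^2\,ds\ \ge\ \frac\kappa3(\xi^3-h^3).\tag{11}
$$

The last step holds for either order of $h$ and $\xi$, because $a/(b+s)>1$ for $0<s<\xi$ and $a/(b+s)<1$ for $s>\xi$. It is strict unless $h=\xi$. Summing (11) over the nodes and using (9) proves (7).

If equality holds in (7), then (11) is an equality at every node. Hence $h_i=\xi_i$, and then $v_i=\xi_i$. The latter says that $\mathbf d=\operatorname{diag}(\boldsymbol\sigma^-)\mathbf A\mathbf d$. So either $\mathbf d=\mathbf 0$, or $\mathbf d\gg\mathbf 0$ and $\mathbf a\ge\boldsymbol\xi\gg\mathbf 0$. In the second case both inequalities in (10) are equalities, which gives (8). ∎

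## Appendix C. Estimates at a Single Node

Fix a node and an arbitrary box $[b,a]$, and put $\xi_k=a_k-b_k$. We seek $\kappa_k>0$ and $h_k\ge0$ such that

$$
\kappa_ka_k\le\sigma_k^-,\qquad\sigma_k^--\sigma_k^+\ge\kappa_k(\xi_k-h_k)\qquad(k\in\mathcal M),\tag{12}
$$

$$
\sum_k\kappa_k(\xi_k^3-h_k^3)\ge0.\tag{13}
$$

**Lemma C.1.** *For two viruses with mutual factor $\epsilon\in[0,2]$, there are $\kappa,h$ satisfying (12) and (13). If $\epsilon>0$ and $\xi\ne0$, then (13) is strict. If $\epsilon=0$, then $h_1=\xi_2$ and $\sigma_1^+=\sigma_2^-=1/(1+a_1+b_2)$.*

*Proof.* Under constant pressures $u=(u_1,u_2)$, the node chain satisfies detailed balance with weights $(1,u_1,u_2,\epsilon u_1u_2)$. Writing $Z(u)$ for their sum, we get $\sigma_1(u)=(1+\epsilon u_2)/Z(u)$, and symmetrically for $\sigma_2$.

The bounding chain consists of two such node chains.

- If $\epsilon\le1$, the pair $(\mathbb 1_{1\in H},\mathbb 1_{2\in L})$ is a node chain with pressures $u=(a_1,b_2)$. The pair $(\mathbb 1_{1\in L},\mathbb 1_{2\in H})$ is one with pressures $u'=(b_1,a_2)$.
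- If $\epsilon>1$, then $H$ and $L$ are node chains with pressures $u=a$ and $u'=b$.

Put $W=Z(u)Z(u')$ and $P_k=(1+\epsilon a_k)(1+\epsilon b_k)\ge1$. Since $Z(u)=1+u_2+u_1(1+\epsilon u_2)$, we have

$$
W\,[\sigma_1(u')-\sigma_1(u)]=P_2(u_1-u_1')+(1-\epsilon)(u_2-u_2').
$$

In both cases, and for $\{k,l\}=\{1,2\}$, it follows that

$$
\sigma_k^--\sigma_k^+=\frac{P_l\,\xi_k-|1-\epsilon|\,\xi_l}{W},\qquad\sigma_k^+\sigma_k^-=\frac{P_l}{W}.
$$

Take $\kappa_k=P_l/W$ and $h_k=|1-\epsilon|\xi_l/P_l$. Then (12) holds, since $\kappa_ka_k=\sigma_k^-\,\mathbb P(k\in H)$ by (4). Moreover,

$$
W\sum_k\kappa_k(\xi_k^3-h_k^3)=\Big(P_2-\frac{|1-\epsilon|^3}{P_1^2}\Big)\xi_1^3+\Big(P_1-\frac{|1-\epsilon|^3}{P_2^2}\Big)\xi_2^3 .
$$

Both coefficients are non-negative because $|1-\epsilon|\le1$. If $\epsilon>0$ and $\xi_k>0$, then $P_k>1$, so the coefficient of $\xi_k^3$ is positive. The formulas for $\epsilon=0$ follow by substitution. ∎

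Under (H2) it is convenient to rescale. Divide $\chi_k$ by its minimum, and multiply $\tau_k$ and the pressures of virus $k$ by that minimum. This changes neither (2), nor the bounding chain, nor the invasion numbers. It also preserves the statements of Proposition III.2. After rescaling, with $\Lambda=3/2$,

$$
1\le\chi_k\le\Lambda,\qquad|\chi_k(I+l)-\chi_k(I)|\le\eta_{kl}.
$$

The upper bound holds because any two sets are joined by changing one virus at a time, and $\sum_l\eta_{kl}\le1/2$.

**Lemma C.2.** *Under (H2), after this rescaling, there are $\kappa,h$ satisfying (12) and (13), and (13) is strict whenever $\xi\ne0$.*

*Proof.* Let $D_l=\mathbb 1_{l\in H\setminus L}$. Two sets lying between $L$ and $H$ differ only within $H\setminus L$, so

$$
0\le\chi_k^+-\chi_k^-\le\sum_l\eta_{kl}D_l.\tag{14}
$$

*Step 1: an independent reference process.* Let $\zeta_k\in\{0,1\}$ be set to $0$ at each recovery mark of $k$, and to $1$ at each infection mark of $k$ with $u\le a_k$. We work with the stationary law of $(L,H,\zeta)$. The $\zeta_k$ are independent, and $\mathbb P(\zeta_k=0)=1/(1+a_k)$. Since $\chi_k^+\ge1$, the event $k\notin H$ implies $\zeta_k=0$. Define

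$$
f_j=(1+a_j)\mathbb 1_{\zeta_j=0},\qquad\varphi_J=\prod_{j\in J}f_j\qquad(J\subseteq\mathcal M).
$$

Then $\mathbb E\varphi_J=1$, and the drift of $f_j$ is $\delta_j(1+a_j)(1-f_j)$. Put

$$
q_l=\max_J\mathbb E[D_l\varphi_J],\qquad h_k=\sum_l\eta_{kl}q_l .
$$

*Step 2: a maximum principle.* We claim that

$$
q_l\le\frac{\Lambda\xi_l+b_lh_l}{1+a_l}.\tag{15}
$$

Fix $l$, and let $J$ attain the maximum defining $q_l$. A mark of virus $j$ changes only the $j$-th coordinates of $(L,H,\zeta)$. So marks of viruses outside $J+l$ do not change $D_l\varphi_J$. Marks of $j\in J-l$ contribute the drift

$$
\delta_j(1+a_j)\,D_l\,(\varphi_{J-j}-\varphi_J),
$$

whose mean is non-positive by the choice of $J$. The total mean drift is zero. Hence the marks of virus $l$ contribute a non-negative mean drift.

Let $\Gamma=\Lambda\xi_l+b_l\sum_j\eta_{lj}D_j$. By (14),

$$
a_l\chi_l^+-b_l\chi_l^-=\xi_l\chi_l^++b_l(\chi_l^+-\chi_l^-)\le\Gamma .
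$$

Also $\mathbb E[\Gamma\varphi_{J'}]\le\Lambda\xi_l+b_lh_l$ for every set $J'$. There are two cases.

- Suppose $l\notin J$. The indicator $D_l$ switches on only from states with $l\notin H$, where $\zeta_l=0$, and it does so at rate at most $\delta_l\Gamma$. It switches off at rate at least $\delta_l$. Since $\mathbb 1_{\zeta_l=0}\varphi_J=\varphi_{J+l}/(1+a_l)$, we obtain $0\le\mathbb E[\Gamma\varphi_{J+l}]/(1+a_l)-q_l$.
- Suppose $l\in J$. The indicator $D_l\mathbb 1_{\zeta_l=0}$ also switches on only from states with $l\notin H$, at rate at most $\delta_l\Gamma$. It switches off at every recovery mark of $l$ and every infection mark of $l$ with $u\le a_l$, hence at rate at least $\delta_l(1+a_l)$. We obtain $0\le\mathbb E[\Gamma\varphi_J]-(1+a_l)q_l$.

In both cases (15) follows.

*Step 3: proof of (12).* By (14) and the bound $\mathbb 1_{k\notin H}\le f_k/(1+a_k)$,

$$
\sigma_k^--\sigma_k^+=\mathbb E[D_k\chi_k^-]-\mathbb E\big[\mathbb 1_{k\notin H}(\chi_k^+-\chi_k^-)\big]\ge\mathbb ED_k-\frac{h_k}{1+a_k}.
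$$

By (4), $\mathbb ED_k=\xi_k\sigma_k^--a_k(\sigma_k^--\sigma_k^+)$. Also $\mathbb P(k\notin L)=1-b_k\sigma_k^-$, and $\sigma_k^-$ lies between this probability and $\Lambda$ times it. Therefore

$$
\frac1{1+a_k}\le\frac1{1+b_k}\le\sigma_k^-\le\frac\Lambda{1+b_k}.\tag{16}
$$

Combining these relations gives

$$
(1+a_k)(\sigma_k^--\sigma_k^+)\ge\sigma_k^-\xi_k-\frac{h_k}{1+a_k}\ge\sigma_k^-(\xi_k-h_k).
$$

So (12) holds with $\kappa_k=\sigma_k^-/(1+a_k)$.

*Step 4: proof of (13).* Let $s_k=[(1+a_k)(1+b_k)]^{-1/2}\in(0,1]$. By (16), $s_k^2\le\kappa_k\le\Lambda s_k^2$. We also have $1/(1+a_k)\le s_k$ and $b_k/(1+a_k)\le1-1/(1+b_k)\le1-s_k$. Thus (15) gives

$$
q_k\le\Lambda s_k\xi_k+(1-s_k)h_k .
$$

Hölder's inequality with exponents $3/2$ and $3$ yields

$$
q_k^3\le\Big(\Lambda^2\sqrt{s_k}+\frac{1-s_k}{\sqrt{1+s_k}}\Big)^2\Big(\frac{s_k^2\xi_k^3}{\Lambda}+(1-s_k^2)h_k^3\Big).
$$

Since $1-s\le2(1-\sqrt s)\le\Lambda^2(1-\sqrt s)$ on $[0,1]$, the first factor is at most $\Lambda^4=81/16$.

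Jensen's inequality and the row sums of $\eta$ give $h_k^3\le\frac14\sum_l\eta_{kl}q_l^3$. The column sums then give $\sum_kh_k^3\le\frac18\sum_lq_l^3$. Therefore

$$
\sum_kh_k^3\le\frac{81}{128}\sum_k\Big(\frac{s_k^2\xi_k^3}{\Lambda}+(1-s_k^2)h_k^3\Big).
$$

Subtracting $\sum_k(1-s_k^2)h_k^3$ from both sides shows that $\Lambda\sum_ks_k^2h_k^3\le\frac{81}{128}\sum_ks_k^2\xi_k^3$. Finally,

$$
\sum_k\kappa_k(\xi_k^3-h_k^3)\ge\sum_ks_k^2\xi_k^3-\Lambda\sum_ks_k^2h_k^3\ge\frac{47}{128}\sum_ks_k^2\xi_k^3 .
$$

This proves (13), with strict inequality if $\xi\ne0$. ∎

## Appendix D. Proofs of the Main Results

***Proof of Proposition III.2.*** (i) Fix $\omega>0$. At all large times, the pressures of both trajectories lie in the enlarged boxes $[\max(b-\omega,0),\,a+\omega]$. Apply (5) with these boxes and a fixed $T$. Let $t\to\infty$, then $\omega\to0$, and then $T\to\infty$. This gives (i).

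(ii) Suppose that $\mathbf x_k^-=\mathbf 0$, so that $\mathbf b_k=\mathbf 0$, but that $\tau_k\lambda(\operatorname{diag}(\boldsymbol\sigma_k^-)\mathbf A_k)>1$. We show that $\mathbf x_k(t)$ stays away from zero along both trajectories, which is a contradiction.

First, neither trajectory can be an uninvadable equilibrium without virus $k$. The pressures of such an equilibrium lie in the boxes. Along the coupling of Proposition III.1 we would have $k\notin I$, $k\notin L$ and $\chi_k(I)\ge\chi_k^-(L,H)$. Letting $T\to\infty$ gives $\boldsymbol\sigma_k\ge\boldsymbol\sigma_k^-$, and so $R_k>1$. Hence $\mathbf x_k(t)\gg\mathbf 0$ for $t>0$ along both trajectories.

Let $\mathbf w\gg\mathbf 0$ be a Perron vector of $\operatorname{diag}(\boldsymbol\sigma_k^-)\tau_k\mathbf A_k$. Choose $T$ so large that

$$
\operatorname{diag}(\boldsymbol\rho_k^T)\,\tau_k\mathbf A_k\mathbf w\gg\mathbf w.\tag{17}
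$$

By continuity there is $\omega>0$ such that (17) holds for all boxes whose end points are within $\omega$ of the given ones.

Consider either trajectory. Choose $t_0>0$ after which its pressures lie in the enlarged boxes of part (i). Then choose $c>0$ such that $c\,\tau_k\mathbf A_k\mathbf w\le\omega\mathbf 1$ and $\mathbf x_k(t)\gg c\mathbf w$ on $[t_0,t_0+T]$.

Suppose that $\mathbf x_k(t)\gg c\mathbf w$ first fails at a time $t_1>t_0+T$. On $[t_1-T,t_1]$ the pressure of virus $k$ is at least $c\,\tau_k\mathbf A_k\mathbf w$. Use this as the lower end point for virus $k$, and keep all other end points of the enlarged boxes. Then (5) and (17) give

$$
\mathbf x_k(t_1)\ge c\operatorname{diag}(\boldsymbol\rho_k^T)\,\tau_k\mathbf A_k\mathbf w\gg c\mathbf w,
$$

which is impossible. So $\mathbf x_k(t)\gg c\mathbf w$ for all $t\ge t_0$. ∎

***Proof of Theorem IV.1.*** Take two admissible trajectories and form their envelope as in Section III-B.

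*The envelope collapses.* At each node choose $\kappa_{ki},h_{ki}$ by Lemma C.1 or Lemma C.2. By Proposition III.2 and (12), Lemma B.1 applies to each virus $k$, with the graph $\tau_k\mathbf A_k$. Summing (7) over the viruses and (13) over the nodes gives

$$
0\le\sum_{k,i}\kappa_{ki}(\xi_{ki}^3-h_{ki}^3)\le0 .
$$

So (7) is an equality for every virus, and (13) is an equality at every node.

Under (H2), Lemma C.2 gives $\boldsymbol\xi_k=\mathbf 0$ for all $k$. Since $\mathbf A_k$ has no zero column, $\mathbf x_k^+=\mathbf x_k^-$.

Under (H1), suppose that $\mathbf x_k^+\ne\mathbf x_k^-$ for some $k$. By (8), $\boldsymbol\xi_k\gg\mathbf 0$, so Lemma C.1 forces $\epsilon_i=0$ at every node. Then $\boldsymbol\xi_1=\mathbf h_1=\boldsymbol\xi_2$, and (8) holds for both viruses. Since $\boldsymbol\sigma_1^+=\boldsymbol\sigma_2^-$, all four vectors $\boldsymbol\sigma_1^\pm,\boldsymbol\sigma_2^\pm$ equal one vector $\mathbf s$, with $s_i=1/(1+a_{1i}+b_{2i})$. By (8),

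$$
\mathbf x_1^+-\mathbf x_1^-=\operatorname{diag}(\mathbf s)\boldsymbol\xi_1=\operatorname{diag}(\mathbf s)\boldsymbol\xi_2=\mathbf x_2^+-\mathbf x_2^- .
$$

This positive vector is fixed by both matrices $\operatorname{diag}(\mathbf s)\tau_k\mathbf A_k$. By (8) and Perron–Frobenius, all the vectors $\mathbf x_k^\pm$ are multiples of it. Hence so is

$$
\mathbf x_1^++\mathbf x_2^-=\operatorname{diag}(\mathbf s)(\mathbf a_1+\mathbf b_2)=\mathbf 1-\mathbf s .
$$

Thus $\mathbf 1-\mathbf s$ is a positive equilibrium of both single-virus systems, and $\mathbf x^*=\mathbf y^*\ne\mathbf 0$. This is the case excluded in (H1). So $\mathbf x_k^+=\mathbf x_k^-$ for all $k$ under either hypothesis.

*Convergence and uniqueness.* The pressures of both trajectories therefore converge to the same limit $a=b$. For this degenerate box, the set of states with $L=H$ is absorbing and contains $(\emptyset,\emptyset)$. Hence $\mathbb P(L_T\ne H_T)\to0$ as $T\to\infty$. By continuity, this probability can also be made arbitrarily small for slightly enlarged boxes.

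The last statement of Proposition III.1 now shows that, along both trajectories, $p_i(t)$ converges to the stationary law $\hat p_i$ of the node chain with the limiting pressures. The limit $\hat p$ is an equilibrium, and $\boldsymbol\sigma_k(\hat p)=\boldsymbol\sigma_k^-$. It is uninvadable by Proposition III.2(ii).

We have shown that any two admissible trajectories converge to the same uninvadable equilibrium. Admissible trajectories exist, and every uninvadable equilibrium is one. This proves existence, uniqueness and global attraction.

*Stability.* Let $p^n$ be trajectories with $p^n(0)\to\hat p$. Redefine the envelope by

$$
x_{ki}^+=\limsup_n\,\sup_{t\ge0}x_{ki}^n(t),\qquad x_{ki}^-=\liminf_n\,\inf_{t\ge0}x_{ki}^n(t).
$$

The pressures of $\hat p$ lie in the resulting boxes. For large $n$, those of $p^n$ lie in the enlarged boxes at all times. Moreover, $p^n\to\hat p$ uniformly on $[0,T]$ for each $T$.

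Hence (5) holds for $p^n$ when $t\ge T$. For $t\le T$ it holds up to an error tending to zero, because it holds for $\hat p$. This gives Proposition III.2(i) for the new envelope.

Part (ii) also holds. If virus $k$ is absent at $\hat p$, it follows from $\boldsymbol\sigma_k(\hat p)\ge\boldsymbol\sigma_k^-$ and $R_k(\hat p)\le1$. If virus $k$ is present at $\hat p$, the argument following (17) applies for all large $n$, with $t_0=0$ and with $c$ independent of $n$.

The collapse argument above used only (i) and (ii), so again $\mathbf x_k^+=\mathbf x_k^-$. Thus the pressures of $p^n$ converge to those of $\hat p$ uniformly in time. Proposition III.1 for $t\ge T$, and uniform convergence on $[0,T]$, give $\sup_t\|p^n(t)-\hat p\|\to0$. ∎

***Proof of Theorem IV.2.*** If $R_k(\hat p^{(-k)})\le1$, then $\hat p^{(-k)}$ is uninvadable in the full system. It therefore equals $\hat p$, and virus $k$ is absent. Conversely, if virus $k$ is absent at $\hat p$, then $\hat p$ is an uninvadable equilibrium of the system without $k$. It therefore equals $\hat p^{(-k)}$, and $R_k(\hat p^{(-k)})\le1$.

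For an arbitrary trajectory, apply Theorem IV.1 to the subsystem of viruses that are initially present. Likewise, every equilibrium is uninvadable in the subsystem of viruses present at it, and so it is determined by that set. ∎

***Proof of Corollary IV.3.*** At $\hat p^{(-1)}$, node $i$ carries $\{2\}$ with probability $y_i^*$ and carries nothing otherwise. Hence $\sigma_{1i}=1-(1-\epsilon_i)y_i^*$ and $R_1(\hat p^{(-1)})=R_1^*$. In the same way, $R_2(\hat p^{(-2)})=R_2^*$. The three cases now follow from Theorems IV.1 and IV.2. Finally, $\hat p$ is the virus-free state exactly when that state is uninvadable, that is, when $\tau_1\lambda(\mathbf A)\le1$ and $\tau_2\lambda(\mathbf B)\le1$. ∎
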